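# The Limits of Deconvolution in Independent Factor Models with Several Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well factor and error densities can be recovered in a linear model with $K$ independent factors and $L$ measurements. The loading matrix is known, has no zero minor, and satisfies the rank condition of Bonhomme and Robin (2005). Suppose that fourth moments are bounded and that all characteristic functions decay like $|t|^{-\beta}$, with $\beta\ge1$. Then no estimator has worst-case integrated squared error of smaller order than $N^{-(2\beta-1)/(2(K+1)\beta)}$, even if it is given every density except the one to be estimated.

We construct an estimator that attains this bound with all densities unknown, under a contraction condition on the loadings. The condition always holds when $K=2$. For $K\ge3$, it holds when $L$ is large enough given $K$, and for almost all loadings when $\beta$ exceeds a threshold that depends on them. When $K=2$, or $K\ge3$ and $L$ is large enough, we also find the order of independence that identification requires: $(K+1)$-wise independence is sufficient and $K$-wise independence is not.

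**JEL codes:** C13, C14, C38.

**Keywords:** factor models, deconvolution, minimax rates, limited independence.

## 1 Introduction

Consider $N$ independent observations from the model

$$Y=\Lambda X+U, \tag{1}$$

in which $L$ measurements depend on $K$ factors $X$ and $L$ errors $U$. We call the factors and errors the *components* of the model, and assume that they are mutually independent.

Bonhomme and Robin (2005), hereafter BR, show that all $K+L$ distributions are identified under a rank condition that allows up to $L(L-1)/2$ factors. They estimate the densities by differentiating the logarithm of the empirical characteristic function and integrating back, and they prove consistency. Bonhomme and Robin (2010) give upper bounds on the rate of convergence.

This leaves two questions. How fast could any estimator converge? And how much of the independence assumption is needed? Both answers come from the same observation. A linear combination of the measurements can eliminate $L-1$ components, which leaves $K+1$. Under general position of the loadings, it cannot eliminate more.

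We first turn this observation into a lower bound. When characteristic functions decay like $|t|^{-\beta}$, estimating one density is, in terms of rates, at least as hard as removing a known error whose characteristic function decays like $|t|^{-K\beta}$. This is true for every $L$.

Our main result is that this bound can be attained when $K\ge2$ and nothing else is known about the distributions. To see how, suppose that two of the measurements are

$$Y_1=\frac{X_1+X_2}{\sqrt2}+U_1,\qquad Y_2=\frac{X_1-X_2}{\sqrt2}+U_2 .$$

Their marginal laws give the characteristic functions of the errors at frequency $t$ from those of the factors at frequency $t/\sqrt2$. We also have $(Y_1+Y_2)/\sqrt2=X_1+(U_1+U_2)/\sqrt2$, and a similar equation for $X_2$. So the factors at $t$ follow from the errors at $t/\sqrt2$. One reaches frequency $t$ in $O(\log t)$ rounds, and the sampling error of the last round dominates.

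For general loadings, the difficulty is to find a closed system of combinations in which all frequencies shrink. We call such a system *contracting*. None exists with one factor. We prove that one exists, with enough contraction to attain the lower bound, in three cases:

- $K=2$, for every $\beta\ge1$.
- $K\ge3$ and $L\ge L_0(K)$, for every $\beta\ge1$. Our value of $L_0(K)$ is explicit but large.
- $2\le K\le L(L-1)/2$, for almost every $\Lambda$ and all $\beta$ above a threshold depending on $\Lambda$.

Outside these cases the condition can be checked for the matrix at hand. When it fails, our upper and lower bounds do not match. In the first two cases, the same construction identifies the distributions under $(K+1)$-wise independence, and an example shows that $K$-wise independence is not enough.

Three lines of work are related to ours. The first concerns rates. Fan (1991) treats deconvolution with a known error law, and Neumann (1997) and Johannes (2009) use a separate sample of errors. For the one-factor model of Kotlarski (1967), upper bounds are given by Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022). Delaigle, Hall and Meister (2008) obtain known-error performance in that model with symmetric errors. We know of no earlier matching bounds for the densities in (1) with several factors. The hardness results of Anderson et al. (2014) and Xiao et al. (2026) concern the loadings.

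The second line uses recursions over dilated frequencies. These go back to Pólya (1923), and appear in Belomestny (2003) and in the estimator of Hall and Yao (2003). What is new here is that such a recursion can be closed using combinations with the fewest possible components.

The third line relaxes independence. Ben-Moshe (2018) and Schennach (2019) do so for distributions, and Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) for mixing matrices. Formula (23) of BR involves $K+2$ components at a time. We determine the smallest order of independence that suffices.

Section 2 deals with identification and Section 3 with estimation. Section 4 applies the results to two designs of BR, and Section 5 concludes. Proofs are in Section 6.

## 2 Identification of factor and error distributions

**Definition 1 (Model).** Let $K\ge1$, $L\ge2$ and $n=K+L$. We write (1) as $Y=AS$, where $S=(X^T,U^T)^T$ and $A=(\Lambda,I_L)$ has columns $a_1,\dots,a_n$. The components $S_i$ have zero means, finite variances and characteristic functions (c.f.'s) $\varphi_i$. They are mutually independent, except in Section 2.3.

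The matrix $\Lambda$ is known, except in Proposition 12. The following assumption is maintained throughout.

**Assumption 2 (Loadings).**

(i) Every square submatrix of $\Lambda$ is nonsingular.

(ii) The matrices $a_ia_i^T$, $i=1,\dots,n$, are linearly independent.

Part (i) says that any $L$ columns of $A$ are linearly independent. Part (ii) is BR's condition that their matrix $A_2(\Lambda)$ has full column rank. Both hold for almost every $\Lambda$ when $K\le L(L-1)/2$.

When $K<L$, (i) implies (ii). Indeed, if $\sum_{k\le K}\gamma_ka_ka_k^T$ is diagonal, then $\sum_k\gamma_k\lambda_{1k}\lambda_{\ell k}=0$ for $\ell=2,\dots,K+1$, which forces $\gamma=0$.

### 2.1 Identifying restrictions

Attach a vector $b_i\in\mathbb R^K$ to each component. For a factor, $b_k$ is the $k$th coordinate vector. For an error, $b_{K+\ell}$ is minus the $\ell$th row of $\Lambda$. A vector $c\in\mathbb R^n$ has the form $A^Tv$ if and only if $\sum_ic_ib_i=0$. By Assumption 2(i), any $K$ of the $b_i$ are linearly independent.

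Fix an index $i$ and a set $I$ of $K$ other indices. There are unique coefficients $c_l=c_l(i,I)$, all nonzero, with $b_i+\sum_{l\in I}c_lb_l=0$. Hence there is a vector $v=v(i,I)$ such that

$$v^TY=S_i+\sum_{l\in I}c_lS_l .$$

Independence of these $K+1$ components gives

$$\varphi_Y(tv)=\varphi_i(t)\prod_{l\in I}\varphi_l(c_lt). \tag{2}$$

### 2.2 Contracting sets

We want to solve (2) for $\varphi_i(t)$ in terms of c.f.'s at lower frequencies. Each component may have its own unit of frequency.

**Definition 3 (Contracting set).** Let $1\le p\le\infty$. A set $J$ of at least $K+1$ indices is *$p$-contracting* if there are weights $\omega_i>0$, sets $I_i\subset J\setminus\{i\}$ of size $K$, and a number $\theta<1$ such that

$$\big\|\big(\omega_l\,c_l(i,I_i)\big)_{l\in I_i}\big\|_p\le\theta\,\omega_i\qquad\text{for all }i\in J. \tag{3}$$

We call $\Lambda$ $p$-contracting if $\{1,\dots,n\}$ is.

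The property is preserved when $p$ increases. It is also preserved when $J$ is enlarged, since a new index can be given a large weight. For $K=1$ it never holds, because (3) fails at an index that minimizes $\omega_i/|b_i|$.

Set
$$L_0(K)=3+K\big(2\lceil2\sqrt K\rceil\big)^{K-1}.$$

**Theorem 4 (Existence of contracting sets).** *Let $K\ge2$.*

*(i) If $K=2$, every set of at least four indices is $p$-contracting for all $p>2$, and every set of at least five is $2$-contracting.*

*(ii) Every set of at least $K+L_0(K)-1$ indices is $2$-contracting.*

*(iii) For every $\Lambda$ outside a proper algebraic subset of $\mathbb R^{L\times K}$, there is a finite $p(\Lambda)$ such that every set of at least $K+3$ indices is $p(\Lambda)$-contracting.*

### 2.3 The order of independence

A random vector is *$k$-wise independent* if any $k$ of its coordinates are mutually independent.

**Theorem 5 (Sufficient order of independence).** *Let $\Lambda$ be $2$-contracting. Let $S$ and $\tilde S$ be $(K+1)$-wise independent, with zero means and finite variances, and suppose that the c.f.'s of the $S_i$ have no real zeros. If $AS$ and $A\tilde S$ have the same law, then so do $S_i$ and $\tilde S_i$, for every $i$.*

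By Theorem 4, this applies whenever $K=2$, and whenever $K\ge3$ and $L\ge L_0(K)$. The order $K+1$ cannot be lowered, however many measurements there are.

**Theorem 6 (Necessary order of independence).** *Let $K\ge2$, and fix an index $j$. Let the $S_i$ be mutually independent, with positive, locally absolutely continuous densities $f_i$ such that $f_i'/f_i$ is bounded. Then there is a $K$-wise independent vector $\tilde S$ such that:*

*(i) $A\tilde S$ has the law of $AS$;*

*(ii) $\tilde S_i$ has the law of $S_i$ for every $i\ne j$;*

*(iii) $\tilde S_j$ has the mean and variance of $S_j$, but a different law.*

*If $|\varphi_j(t)|$ is bounded below by a multiple of a power of $1+|t|$, the c.f. of $\tilde S_j$ can be taken to have no real zeros.*

Laplace components satisfy all these conditions.

## 3 Estimation of factor and error densities

Fix an index $j$. The target is the density $f_j$ of $S_j$, which may be a factor or an error.

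**Definition 7 (Classes of distributions).** Let $\beta\ge1$, $s\ge\beta-1/2$ and $M>1$. In the class $\mathcal P$, every component has $\mathbb ES_i^4\le M$ and

$$M^{-1}(1+|t|)^{-\beta}\le|\varphi_i(t)|\le M(1+|t|)^{-\beta},\qquad t\in\mathbb R. \tag{4}$$

The class $\mathcal P_s$ is defined in the same way, except that for the target (4) is replaced by
$$\int(1+|t|)^{2s}|\varphi_j(t)|^2dt\le M .$$

The class $\mathcal P$ is the "smooth" case of BR, with a common exponent. In $\mathcal P_s$ the target lies in a Sobolev ball, and its c.f. may vanish. For either class $\mathcal C$, the minimax risk is

$$R_N(\mathcal C)=\inf_{\hat f}\sup_{\mathcal C}\ \mathbb E\int(\hat f-f_j)^2 .$$

We write $B=(K+1)\beta$. Constants $c,C>0$ may depend on $\Lambda,\beta,s$ and $M$.

### 3.1 The estimator

Let $J$ contain all indices in the case of $\mathcal P$, and all indices except $j$ in the case of $\mathcal P_s$. Suppose that $J$ is $B$-contracting. Let $\hat\varphi_Y$ be the empirical c.f. of $Y$. The estimator has four steps.

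1. On a small fixed interval $[-t_0,t_0]$, estimate each $\varphi_i$ by BR's second-derivative formula, in the form given in Lemma 15. Multiply the weights by a common constant so that $\omega_i\ge1/t_0$ for all $i\in J$.

2. For $i\in J$, let $\hat\varphi_i(t)$ be this preliminary estimate when $\omega_i|t|\le1$. When $\omega_i|t|>1$, set
$$\hat\varphi_i(t)=\frac{\hat\varphi_Y\big(t\,v(i,I_i)\big)}{\prod_{l\in I_i}\hat\varphi_l\big(t\,c_l(i,I_i)\big)}, \tag{5}$$
replacing a zero numerator by $1$. By (3), the recursion terminates.

3. For $\mathcal P$, let $\tilde\varphi(t)$ be the projection of $\hat\varphi_j(t)$ on the disc of radius $M(1+|t|)^{-\beta}$ centered at zero.

   For $\mathcal P_s$, choose $K$ indices $I\subset J$. Let $D(t)=\prod_{l\in I}\varphi_l(tc_l(j,I))$, and let $\hat D(t)$ be its estimate from Step 2. By (4), $|1/D(t)|\le C_0(1+|t|)^{K\beta}$ for a known $C_0$. Project $1/\hat D(t)$ on the disc of that radius, call the result $\hat R(t)$, and set $\tilde\varphi(t)=\hat\varphi_Y(tv(j,I))\hat R(t)$.

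4. Put $T_N=N^{1/(2s+2K\beta+1)}$, with $s=\beta-1/2$ in the case of $\mathcal P$, and define
$$\hat f(x)=\operatorname{Re}\frac1{2\pi}\int_{-T_N}^{T_N}e^{-itx}\tilde\varphi(t)\,dt .$$

### 3.2 Asymptotic properties

**Theorem 8 (Lower bound).** *For every $K\ge1$, and all $M$ larger than a constant depending on $\beta$ and $s$,*

$$R_N(\mathcal P)\ge c\,N^{-\frac{2\beta-1}{2(K+1)\beta}},\qquad R_N(\mathcal P_s)\ge c\,N^{-\frac{2s}{2s+2K\beta+1}} .$$

*Both bounds hold even for estimators that are given all the densities $f_i$, $i\ne j$.*

**Theorem 9 (Upper bound).** *If the set $J$ of Section 3.1 is $B$-contracting, the estimator satisfies, respectively,*

$$\sup_{\mathcal P}\mathbb E\int(\hat f-f_j)^2\le C\,N^{-\frac{2\beta-1}{2(K+1)\beta}},\qquad \sup_{\mathcal P_s}\mathbb E\int(\hat f-f_j)^2\le C\,N^{-\frac{2s}{2s+2K\beta+1}} .$$

Since $B\ge3$ when $K\ge2$, Theorems 4, 8 and 9 give our main result.

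**Corollary 10 (Minimax rates).** *For $M$ as in Theorem 8, its two rates are the minimax rates, up to constant factors, in each of the following cases:*

*(i) $K=2$;*

*(ii) $K\ge3$ and $L\ge L_0(K)$;*

*(iii) $K\ge3$, $\Lambda$ is outside the algebraic set of Theorem 4(iii), and $\beta\ge p(\Lambda)/(K+1)$. For $\mathcal P_s$ we also require $L\ge4$.*

In these cases, ignorance of the other $K+L-1$ distributions costs only a constant. The exponent falls with each additional factor, and it does not depend on the number of measurements.

Without contraction we have a weaker upper bound.

**Proposition 11 (Loadings that need not be contracting).** *Let $m=\lceil K/(L-1)\rceil$. For every $K\ge1$ and $\beta\ge1$,*
$$R_N(\mathcal P)\le C\,N^{-\frac{2\beta-1}{2(K+1)\beta+2m}} .$$

In particular, when $K<L$, the denominators of the exponents in the two bounds differ by at most $2$.

BR argue that a root-$N$ estimate of $\Lambda$ can be treated as known. This remains true at the optimal rate.

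**Proposition 12 (Estimated loadings).** *Every $B$-contracting matrix has a neighborhood $\mathcal N$ with the following property. Let $\Lambda\in\mathcal N$, and let $\hat\Lambda\in\mathcal N$ be computed from an independent sample, with $\mathbb E\|\hat\Lambda-\Lambda\|^2=O(1/N)$. Then the bound of Theorem 9 for distributions in $\mathcal P$ also holds when the estimator is built from $\hat\Lambda$.*

## 4 Application: two designs of Bonhomme and Robin

BR's simulations use, among others, the matrices

$$\begin{pmatrix}2&1\\1&2\\1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$

Both satisfy Assumption 2.

The first has two factors and three measurements, like their model of returns to schooling. The minimax rate over $\mathcal P$ is $N^{-(2\beta-1)/(6\beta)}$. Three-wise independence identifies the five distributions, and pairwise independence does not.

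For the second, we check (3) directly. Use the combinations

$$\tfrac12Y_1=X_1+\tfrac12(X_2+X_3+U_1),\qquad \tfrac13(3Y_1-Y_2-Y_3)=U_1-\tfrac13(U_2+U_3)+\tfrac43X_1,$$

and their permutations. Give weight $1$ to the factors and $3/2$ to the errors. Then

$$2(\tfrac12)^3+(\tfrac34)^3<1,\qquad 2(\tfrac12)^3+(\tfrac43)^3<(\tfrac32)^3 .$$

The matrix is therefore $3$-contracting, and the minimax rate over $\mathcal P$ is $N^{-(2\beta-1)/(8\beta)}$ for every $\beta\ge1$.

At the Laplace exponent $\beta=2$, the two rates are $N^{-1/4}$ and $N^{-3/16}$.

## 5 Conclusion

Linear combinations with $K+1$ components limit how accurately the densities in (1) can be estimated. When the loadings are sufficiently contracting, they also yield an estimator that reaches this limit. Contraction is a property of models with several factors, and has no counterpart in the one-factor model.

We have not found the exact rate for loadings that are not $B$-contracting. Nor have we treated zero minors or unequal decay exponents among the nuisance components. We do not know the smallest possible value of $L_0(K)$.

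## 6 Proofs

### 6.1 Proof of Theorem 4

The first lemma is a nonlinear Perron–Frobenius alternative. See Nussbaum (1986) and, for $p=\infty$, Akian, Gaubert and Guterman (2012). We include a proof.

**Lemma 13.** *If $|J|\ge K+1$ and $J$ is not $p$-contracting, there are weights $\omega_i\ge0$, $i\in J$, of which at most $K-1$ are zero, such that*

$$\omega_i\le\big\|(\omega_lc_l(i,I))_{l\in I}\big\|_p \tag{6}$$

*for all $i\in J$ and all $I\subset J\setminus\{i\}$ of size $K$.*

**Proof.** Let $F_i(\omega)$ be the minimum over $I$ of the right side of (6), and let $\varepsilon>0$. Normalize $F(\omega)+\varepsilon\mathbf 1$ so that its coordinates sum to one. Brouwer's theorem gives a point $\omega^\varepsilon$ of the unit simplex with
$$F(\omega^\varepsilon)+\varepsilon\mathbf 1=r_\varepsilon\omega^\varepsilon$$
for some $r_\varepsilon>0$. All its coordinates are positive.

If $r_\varepsilon\le1$, then $F_i(\omega^\varepsilon)<\omega^\varepsilon_i$ for all $i$, and $J$ is contracting. Hence $r_\varepsilon>1$. Any limit point $\omega$ as $\varepsilon\to0$ is therefore nonzero and satisfies (6). If $K$ weights were zero, (6) would force all of them to be zero. ∎

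**Part (i).** Take four of the lines $\mathbb Rb_i$ in the plane, in cyclic order. Use the first and third as coordinate axes. The other two have slopes of opposite signs. After rescaling one axis, the product of these slopes is $-1$. So there is a positive definite quadratic form $Q$ for which the first line is orthogonal to the third, and the second to the fourth.

If $i$ belongs to one pair and $I=\{l,l'\}$ is the other pair, then

$$Q(b_i)=c_l^2Q(b_l)+c_{l'}^2Q(b_{l'}), \tag{7}$$

and both terms are positive. The weights $\omega_i=Q(b_i)^{1/2}$ thus satisfy (3) for every $p>2$.

Now suppose that five indices, numbered in cyclic order, are not $2$-contracting. Take $\omega$ from Lemma 13. Within any quadruple, (6) and (7) bound each ratio $\omega_i^2/Q(b_i)$ by an average, with positive coefficients, of the two ratios of the other pair. Considering the largest ratio shows that all four are equal. They are positive, so we can normalize $Q$ to have $Q(b_i)=\omega_i^2$ on the quadruple.

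A binary quadratic form is determined by its values at three pairwise nonproportional vectors. Hence $\{1,2,3,4\}$ and $\{1,2,3,5\}$ give the same form. Both $b_4$ and $b_5$ are then orthogonal to $b_2$, so they are proportional. This is a contradiction.

**Part (ii).** We use the following geometric fact.

**Lemma 14.** *Let $d\ge2$. Consider a finite family in $\mathbb R^d$ in which any $d$ vectors are linearly independent. Suppose that, whenever one vector is written as a combination of $d$ others, the squared coefficients sum to at least one. Then the family has at most $d+d(2\lceil2\sqrt d\rceil)^{d-1}$ members.*

**Proof.** Choose $d$ members with the largest absolute determinant, and use them as the basis $e_1,\dots,e_d$. By Cramer's rule, all coordinates of the other members lie in $[-1,1]$. Divide these members into $d$ groups, according to the position of a coordinate of largest modulus. It suffices to bound the size of the first group.

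Write a member of that group as $x=r\cdot(1,y)$, with $y\in[-1,1]^{d-1}$, and put $W=r^{-2}\ge1$. Distinct members have distinct $y$. For two members, the identity $(1,y)=(1,y')+(0,y-y')$ expresses $x$ through $x',e_2,\dots,e_d$. The hypothesis gives

$$W\le W'+|y-y'|^2. \tag{8}$$

Partition $[-1,1]^{d-1}$ into $\lceil2\sqrt d\rceil^{d-1}$ cubes of side at most $d^{-1/2}$. We claim that each cube contains at most $2^{d-1}$ of the points $y$.

Color each pair of points in a cube by a coordinate in which they differ most, and orient the pair in the direction in which that coordinate increases. Suppose that $y_0\to y_1\to y_2$ is a path in a single color $k$. Write its two increments in coordinate $k$ as $q\delta$ and $(1-q)\delta$, where $0<q<1$ and $0<\delta\le d^{-1/2}$. Then
$$|y_1-y_0|\le q,\qquad |y_2-y_1|\le1-q .$$

Put $z=(1-q)(y_1-y_0)-q(y_2-y_1)$. Its $k$th coordinate is zero, $|z|\le2q(1-q)$, and

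$$(1,y_1)=(1-q)(1,y_0)+q(1,y_2)+(0,z).$$

This expresses $x_1$ through $x_0$, $x_2$ and $d-2$ basis vectors. By the hypothesis and (8),

$$W_1\le(1-q)^2W_0+q^2W_2+|z|^2\le\big((1-q)^2+q^2\big)W_1+6q^2(1-q)^2 .$$

Hence $W_1\le3q(1-q)\le3/4$, which is impossible.

There is therefore no such path. As in the usual proof of the Erdős–Szekeres theorem, label each point by the set of colors of its incoming arrows. If $y\to y'$ has color $k$, then $k$ is in the label of $y'$ and not in that of $y$. The labels are thus distinct, which proves the claim and the lemma. ∎

Suppose that $J$ is not $2$-contracting, and take $\omega$ from Lemma 13. Let $Z$ be the set of indices with zero weight. Choose $Z'\subset Z$ of size $\min(|Z|,K-2)$, and take the quotient of $\mathbb R^K$ by the span of $\{b_i:i\in Z'\}$. Its dimension $d$ satisfies $2\le d\le K$ and $|Z|\le K-d+1$.

The images of $b_i/\omega_i$, for $i\in J\setminus Z$, satisfy the hypotheses of Lemma 14. To see this, apply (6) to sets $I$ made of $Z'$ and $d$ indices outside $Z$. Therefore

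$$|J|\le|Z|+d+d(2\lceil2\sqrt d\rceil)^{d-1}\le K+L_0(K)-2 .$$

**Part (iii).** An $\infty$-contracting set is $p$-contracting for all large $p$. So suppose that $J$ has size $m\ge K+3$ and is not $\infty$-contracting. Take $\omega$ from Lemma 13.

For a $K$-subset $I\subset J$, let $d(I)=|\det(b_l)_{l\in I}|$. For a $(K+1)$-subset $E\subset J$, Cramer's rule gives
$$|c_l(i,E\setminus i)|=d(E\setminus l)/d(E\setminus i).$$
By (6), the maximum of $\omega_i\,d(E\setminus i)$ over $i\in E$ is attained at least twice. It is positive. We can thus choose distinct $i,l\in E$ with positive weights such that

$$\log d(E\setminus i)-\log d(E\setminus l)=\log\omega_l-\log\omega_i. \tag{9}$$

Form a graph on the $K$-subsets of $J$, with one edge $\{E\setminus i,E\setminus l\}$ for each $E$. An edge determines $E$, so the graph is simple. Since $3\le K+1\le m-2$, it has
$$\binom m{K+1}\ge\frac{m(m-1)}2$$
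edges. Its degrees are at most $m-K$.

A connected component with $u\ge2$ vertices has at most
$$\tfrac12\,u\min(u-1,m-K)\le\tfrac12(u-1)(m-K+1)\le\tfrac12(u-1)(m-1)$$
edges. Summing over components shows that a spanning forest has at least $m$ edges.

Consider the equations (9) for the edges of this forest. As linear forms in the variables $\log d(I)$, their left sides are linearly independent. As linear forms in the $\log\omega_i$, their right sides span a space of dimension at most $m-1$. An integer combination of the equations therefore gives

$$\prod_Id(I)^{e_I}=1, \tag{10}$$

where the integers $e_I$ sum to zero and are not all zero. They can be chosen to depend only on the graph.

The numbers $d(I)$ are the absolute values of distinct minors of $\Lambda$, with the empty minor equal to $1$. At least two exponents are nonzero, so a nonempty minor occurs in (10). The nonempty minors are pairwise nonproportional irreducible polynomials in the entries of $\Lambda$. After squaring and clearing denominators, (10) is thus a nontrivial polynomial equation. There are finitely many sets $J$ and finitely many graphs, so the proof is complete. ∎

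### 6.2 Proof of Theorem 5

Equation (2) holds for both $S$ and $\tilde S$, with the same left side. In particular, the c.f.'s $\tilde\varphi_i$ of the $\tilde S_i$ have no real zeros. Let $g_i$ be the continuous logarithm of $\varphi_i/\tilde\varphi_i$ with $g_i(0)=0$. Then
$$g_i(t)=-\sum_{l\in I_i}g_l(c_lt).$$

Fix $R>0$, and let
$$H=\max_i\ \sup_{0<\omega_i|t|\le R}\frac{|g_i(t)|}{(\omega_it)^2}.$$
This is finite because means are zero and variances are finite. By (3) with $p=2$, we have $H\le\theta^2H$. Hence $H=0$ for every $R$. ∎

### 6.3 Proof of Theorem 6

There are real numbers $\gamma_E$ such that, for all $t\in\mathbb R^L$,

$$(a_j^Tt)^{K+1}=\sum_{|E|=K+1}\gamma_E\prod_{i\in E}(a_i^Tt). \tag{11}$$

This standard fact follows by induction on the degree. A product of at most $K$ distinct forms leaves at least $L$ forms unused, and $a_j^Tt$ is a linear combination of those.

Let $u\ne0$ be smooth with compact support. Define on $\mathbb R^n$

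$$\Delta(x)=\Big(\partial_j^{K+1}-\sum_{|E|=K+1}\gamma_E\prod_{i\in E}\partial_i\Big)\Big[u(x_j)\prod_{i\ne j}f_i(x_i)\Big].$$

Each $f_i$ is differentiated at most once, and $f_j$ is bounded below on the support of $u$. Thus $|\Delta|\le C\prod_if_i$. Also $\int\Delta=0$. For small $\varepsilon>0$, the function $\prod_if_i+\varepsilon\Delta$ is therefore the density of a vector $\tilde S$.

By (11), the Fourier transform of $\Delta$ vanishes at every point $A^Tt$. This proves (i).

Now retain any $K$ coordinates and integrate out the others. Every set $E$ contains an index that is integrated out, so its term disappears. The resulting marginal is that of the product density
$$\big(f_j+\varepsilon u^{(K+1)}\big)\prod_{i\ne j}f_i .$$
This proves $K$-wise independence and (ii). The function $u^{(K+1)}$ is nonzero and its moments of order $0,\dots,K$ vanish, which gives (iii). Its Fourier transform decays faster than any power, which gives the last assertion for small $\varepsilon$. ∎

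### 6.4 Proof of Theorem 8

We treat both classes together, setting $s=\beta-1/2$ for $\mathcal P$. Write $\mathcal Fu(t)=\int e^{itx}u(x)\,dx$.

**The fixed components.** Let $g$ be the symmetrized gamma density with c.f. $(1+t^2/(2\beta))^{-\beta/2}$. Each derivative of this c.f. is $O((1+|t|)^{-\beta})$. Let $h$ be the Student density with five degrees of freedom, scaled to have unit variance. Then
$$h(x)\asymp(1+|x|)^{-6},\qquad \mathcal Fh>0,\qquad h*h\le Ch,\qquad g*h\ge ch .$$

Let $\nu$ be the equal mixture of $h$ and a point mass at zero, and put $f^\circ=g*\nu$. This density has zero mean, unit variance and a finite fourth moment. It satisfies (4) for large $M$, and $f^\circ\ge ch$. All components other than $S_j$ are given the density $f^\circ$.

**The target.** Let $f^*=f^\circ$ for $\mathcal P$, and $f^*=h$ for $\mathcal P_s$. Choose $u\ne0$ such that $\mathcal Fu$ is smooth, real, even and supported in $(-1/2,1/2)$. Put $u_k(x)=u(x)\cos(kx)$ and

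$$T=\big\lceil N^{1/(2s+2K\beta+1)}\big\rceil,\qquad \alpha=\varepsilon T^{-s-1/2},\qquad f_\sigma=f^*+\alpha\sum_{k=T+1}^{2T}\sigma_ku_k,$$

for $\sigma\in\{0,1\}^T$.

Since $s\ge1/2$, the perturbation is at most $\varepsilon|u|$ in modulus. So $f_\sigma\ge f^*/2\ge ch$ for small $\varepsilon$. All moments of each $u_k$ vanish, including the integral. The functions $\mathcal Fu_k$ have disjoint supports, contained in $T\le|t|\le2T+1$.

The Fourier transform of the perturbation is thus bounded by $C\alpha$, and its squared Sobolev norm by $C\varepsilon^2$. For large $M$ and small fixed $\varepsilon$, all these models belong to the class. The $u_k$ are orthogonal and have equal norms.

**The divergence between neighbors.** Let $p_\sigma$ be the density of $Y$. Let $\delta_k$ be the density of the image under $A$ of the signed measure $u_k(x_j)\prod_{i\ne j}g(x_i)\,dx$. Let $\mu$ be the law of $\sum_{i\ne j}a_iH_i$, where the $H_i$ are independent with law $\nu$. If $\sigma$ and $\sigma'$ differ only at $k$, then
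$$p_{\sigma'}-p_\sigma=\pm\alpha\,\delta_k*\mu .$$

Let $\psi$ be the density of $A\xi$, where the coordinates of $\xi$ are independent with density $h$. The bounds $h\le Cf_\sigma$ and $h*\nu\le Cf^\circ$ imply $\psi*\mu\le Cp_\sigma$. Restricting the first $K$ coordinates of $\xi$ to $[-1,1]$ shows that $\psi(y)\ge c(1+|y|)^{-6L}$.

By the Cauchy–Schwarz inequality, $(\delta_k*\mu)^2\le(\psi*\mu)\cdot\big((\delta_k^2/\psi)*\mu\big)$. Together with Plancherel's theorem, this gives

$$\chi^2(p_{\sigma'},p_\sigma)\le C\alpha^2\int\frac{\delta_k^2}{\psi}\le C\alpha^2\sum_{|\gamma|\le3L}\int|\partial^\gamma\mathcal F\delta_k|^2 .$$

We have $\mathcal F\delta_k(t)=\mathcal Fu_k(a_j^Tt)\prod_{i\ne j}\mathcal Fg(a_i^Tt)$. Each integral in the sum is therefore at most

$$C\int_{\left||a_j^Tt|-k\right|\le1/2}\ \prod_{i\ne j}(1+|a_i^Tt|)^{-2\beta}\,dt. \tag{12}$$

Split the domain according to the set $E$ of the $L-1$ indices $i\ne j$ with the smallest $|a_i^Tt|$. For each of the $K$ remaining indices $i\neq j$, the columns in $E\cup\{i\}$ form a basis. Hence $|a_i^Tt|\ge c|t|\ge cT$ for these indices.

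On this part of the domain, use $a_j^Tt$ and $(a_i^Tt)_{i\in E}$ as coordinates. The first ranges over a set of length $2$, and $(1+|x|)^{-2\beta}$ is integrable. So (12) is at most $CT^{-2K\beta}$, and
$$\chi^2(p_{\sigma'},p_\sigma)\le C\alpha^2T^{-2K\beta}\le C/N .$$

**Conclusion.** The $\chi^2$ divergence between neighboring laws of the whole sample is bounded by a constant. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\sigma$ has worst-case expected Hamming error at least $cT$. Apply it to the $\sigma$ for which $f_\sigma$ is closest to $\hat f$ in $L^2$. By orthogonality, the risk is at least $cT\alpha^2=c\varepsilon^2T^{-2s}$. ∎

### 6.5 Proof of Theorem 9

For nonzero complex numbers, define $\rho(z,w)=\min\{1,|\operatorname{Log}(z/w)|\}$, using the principal logarithm. This is a metric, and

$$\rho(zz',ww')\le\rho(z,w)+\rho(z',w'),\qquad \rho(1/z,1/w)=\rho(z,w),\qquad \rho(z,w)\le\frac{2|z-w|}{|w|}. \tag{13}$$

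Let $\Pi_r$ be the projection on the disc of radius $r$. If $|w|\le r$, then

$$|\Pi_rz-w|\le2r\,\rho(z,w). \tag{14}$$

This is clear when $\rho=1$. Otherwise it follows from $|z/w-1|\le e^\rho-1\le2\rho$.

Write $\|\cdot\|_2$ for the root mean square of a random variable, and put $e_i(t)=\|\rho(\hat\varphi_i(t),\varphi_i(t))\|_2$.

**Lemma 15 (Preliminary estimator).** *There are nonvanishing estimators with $e_i(t)\le CN^{-1/2}$ for $|t|\le t_0$, uniformly over the class. For $\mathcal P$, $t_0$ may be any fixed number. For $\mathcal P_s$, it is a sufficiently small one.*

**Proof.** By Assumption 2(ii), there is a symmetric matrix $Q_i$ with $a_l^TQ_ia_l=\mathbf 1\{l=i\}$. With $\kappa_i=\log\varphi_i$, BR's restriction takes the form

$$\kappa_i''(x)=\operatorname{tr}\Big[Q_i\Big(\frac{\nabla^2\varphi_Y}{\varphi_Y}-\frac{\nabla\varphi_Y\nabla\varphi_Y^T}{\varphi_Y^2}\Big)\Big]\Big(\frac{xa_i}{|a_i|^2}\Big). \tag{15}$$

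For $|x|\le t_0$, we have $|\varphi_Y|\ge\eta>0$ at these points. This follows from (4) for $\mathcal P$, and from the bound on variances for $\mathcal P_s$.

Replace the derivatives of $\varphi_Y$ by those of $\hat\varphi_Y$. Replace $1/\varphi_Y$ by $\overline{\hat\varphi_Y}/\max(|\hat\varphi_Y|^2,\eta^2)$. This is a bounded Lipschitz function of $\hat\varphi_Y$, and it equals $1/\varphi_Y$ when $\hat\varphi_Y=\varphi_Y$.

Since fourth moments are bounded, $\hat\varphi_Y$, $\nabla^2\hat\varphi_Y$ and $\nabla\hat\varphi_Y\nabla\hat\varphi_Y^T$ have root mean square errors $O(N^{-1/2})$, uniformly in the argument. The same is then true of the estimate of (15). Integrate it twice, using $\kappa_i(0)=\kappa_i'(0)=0$, and exponentiate. Minkowski's inequality gives the result. ∎

We claim that, for all $i\in J$ and all $t$,

$$e_i(t)\le CN^{-1/2}(1+|t|)^B. \tag{16}$$

Put $\tau=\omega_i|t|$. Lemma 15 covers $\tau\le1$, so let $\tau>1$. By (2) and (4), $|\varphi_Y(tv)|\ge c\tau^{-B}$. The empirical c.f. has root mean square error at most $N^{-1/2}$. Hence (5) and (13) give

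$$e_i(t)\le C_1N^{-1/2}\tau^B+\sum_{l\in I_i}e_l(c_lt).$$

The replacement of a zero numerator does not affect this bound, since the relative error before replacement is then $1$.

Put $\tau_l=\omega_l|c_lt|$. By (3), $\tau_l\le\theta\tau$ and $\sum_l\tau_l^B\le\theta^B\tau^B$. Each term with $\tau_l\le1$ is at most $C_2N^{-1/2}$, by Lemma 15. Set $C_3=(C_1+KC_2)/(1-\theta^B)$. Induction on the depth of the recursion yields

$$e_i(t)\le(C_1+KC_2+\theta^BC_3)N^{-1/2}\tau^B=C_3N^{-1/2}\tau^B,$$

which proves (16).

**The class $\mathcal P$.** By (14) and (16),
$$\mathbb E|\tilde\varphi(t)-\varphi_j(t)|^2\le CN^{-1}(1+|t|)^{2K\beta}.$$
By Plancherel's theorem, the risk is at most $C\big(N^{-1}T_N^{2K\beta+1}+T_N^{1-2\beta}\big)$. This is the stated rate.

**The class $\mathcal P_s$.** By (2),
$$\tilde\varphi(t)-\varphi_j(t)=(\hat\varphi_Y-\varphi_Y)(tv)\,\hat R(t)+\varphi_j(t)D(t)\big(\hat R(t)-1/D(t)\big).$$
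Since $|D(t)|\le C(1+|t|)^{-K\beta}$, inequalities (13), (14) and (16) give

$$\mathbb E|\tilde\varphi(t)-\varphi_j(t)|^2\le C\frac{(1+|t|)^{2K\beta}}N+C|\varphi_j(t)|^2\min\Big\{1,\frac{(1+|t|)^{2B}}N\Big\}.$$

Let $\gamma=2s/(2s+2K\beta+1)$. We have $\min(1,x)\le x^\gamma$, and $2B\gamma\le2s$ because $s\ge\beta-1/2$. The second term therefore integrates to $O(N^{-\gamma})$. The integral of the first term over $[-T_N,T_N]$ and the truncation error, which is at most $CT_N^{-2s}$, are of the same order. ∎

### 6.6 Proof of Proposition 11

We use the differencing argument familiar from the Darmois–Skitovich theorem (see Kagan, Linnik and Rao, 1973). Choose a set $I$ of $K$ indices other than $j$, and let $v=v(j,I)$. Divide $I$ into $m$ groups of size at most $L-1$. By Assumption 2(i), there are vectors $w_1,\dots,w_m$ with $a_j^Tw_r=1$ and $a_i^Tw_r=0$ for all $i$ in group $r$. Then

$$\prod_{E\subset\{1,\dots,m\}}\varphi_Y\Big(tv-\sum_{r\in E}w_r\Big)^{(-1)^{|E|}}=\Gamma\prod_{r=0}^m\varphi_j(t-r)^{(-1)^r\binom mr}. \tag{17}$$

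Indeed, the contributions of the indices in $I$ cancel. The indices outside $I\cup\{j\}$ contribute a constant $\Gamma$, which is a product of powers of their c.f.'s at fixed points. Lemma 15 estimates $\Gamma$, and $\varphi_j$ on $[0,m]$, with error $O(N^{-1/2})$ in the metric $\rho$.

Each value of $\varphi_Y$ in (17) has modulus at least $c(1+|t|)^{-B}$. The left side is therefore estimated with error $O(N^{-1/2}(1+|t|)^B)$.

Solve (17) recursively for $\varphi_j(t)$, $t>m$. The left side at $t-r>m$, divided by $\Gamma$, enters with the exponent $\binom{r+m-1}{m-1}$. These exponents sum to $O(t^m)$. The $m$ initial values enter with integer exponents of size $O(t^{m-1})$. By (13),
$$e_j(t)\le CN^{-1/2}(1+|t|)^{B+m}.$$
Negative $t$ are handled by conjugation. Project and invert as in Section 3.1, with cutoff $N^{1/(2B+2m)}$. The bound follows from (14) and Plancherel's theorem. ∎

### 6.7 Proof of Proposition 12

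Keep the sets $I_i$ and the weights fixed. On a small compact neighborhood $\mathcal N$, inequality (3) holds with a common $\theta$, and $v$, $c_l$ and $Q_i$ can be taken to be Lipschitz functions of the loadings. Condition on $\hat\Lambda$, and put $\varepsilon=\|\hat\Lambda-\Lambda\|$.

The functions $\kappa_i''$ are bounded and Lipschitz on bounded intervals, uniformly over $\mathcal P$. So using $\hat\Lambda$ adds $O(\varepsilon)$ to the error in Lemma 15.

Let $\hat v$ and $\hat c_l$ be the coefficients computed from $\hat\Lambda$. The true coefficients of $\hat v^TY$ differ by $O(\varepsilon)$ from their nominal values $1$, $\hat c_l$ and $0$. Also $|\kappa_l'(x)|\le\mathbb E|S_l|/|\varphi_l(x)|\le C(1+|x|)^\beta$. Hence

$$\rho\Big(\varphi_Y(t\hat v),\ \varphi_i(t)\prod_{l\in I_i}\varphi_l(\hat c_lt)\Big)\le C\varepsilon(1+|t|)^{\beta+1}\le C\varepsilon(1+|t|)^B .$$

If $\varepsilon|t|\le1$, we still have $|\varphi_Y(t\hat v)|\ge c(1+|t|)^{-B}$. If $\varepsilon|t|>1$, every error in the metric $\rho$ is trivially at most $\varepsilon(1+|t|)^B$. The induction in Section 6.5 therefore gives (16) with $N^{-1/2}+\varepsilon$ in place of $N^{-1/2}$. Squaring and averaging over $\hat\Lambda$ completes the proof. ∎
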